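\documentclass{llncs}
\usepackage{amssymb,amsmath}
\usepackage{a4wide}
\providecommand{\keywords}[1]{\par\addvspace\baselineskip\noindent\textbf{Keywords:}\enspace\ignorespaces#1}
\newcommand{\ACA}{\mathsf{ACA}_0}
\newcommand{\ATR}{\mathsf{ATR}_0}
\newcommand{\PCA}{\Pi^1_1\text{-}\mathsf{CA}_0}
\newcommand{\PTR}{\Pi^1_1\text{-}\mathsf{TR}_0}
\newcommand{\Det}{\Sigma^0_2\text{-}\mathsf{Det}}
\newcommand{\MI}{\Sigma^1_1\text{-}\mathsf{MI}}
\newcommand{\Sent}{\mathrm{Sent}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\FF}{\mathcal{F}}
\begin{document}

\title{Over $\ACA$, the Least Model Theorem for Formula-Based Logic Programs with Databases Is Equivalent to $\Sigma^0_2$-Determinacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
L\"udecke proved in ZFC that every finite set of rules $A\leftarrow\phi$ with arbitrary first-order bodies has a least infinite-valued model. We determine the axioms that this theorem requires. If programs may contain an arbitrary set of facts (a database), it is equivalent over $\ACA$ to the determinacy of $\Sigma^0_2$ games on the natural numbers. So is the existence of well-founded models, and so is the mere existence of partial stable models, even for one fixed rule. For normal programs with databases these statements come apart: the first two are equivalent to $\PCA$ and the third to $\ATR$. Without databases, the equivalences with determinacy hold over $\PCA$ for parameter-free games. We also obtain that L\"udecke's theorem holds in ZF, and that the largest depth of a program without a database is the least $\Sigma^1_1$-reflecting ordinal.
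\keywords{Logic programming, infinite-valued logics, well-founded semantics, inductive definitions, reverse mathematics, determinacy}
\end{abstract}

\section{Introduction}
The least Herbrand model of a definite logic program is a harmless object, since it is recursively enumerable. Rondogiannis and Wadge \cite{RW} obtained least models for normal programs as well, by refining the truth values to
$$\FF_0<\FF_1<\dots<\FF_\alpha<\dots<0<\dots<\TT_\alpha<\dots<\TT_1<\TT_0\qquad(\alpha<\aleph_1).$$
L\"udecke \cite{Lue} extended their theorem to formula-based programs, whose rule bodies are arbitrary first-order formulas, with the aim of widening the notion of inductive definition. His proof uses the regularity of $\aleph_1$. He asked whether the Axiom of Choice can be avoided, and he suggested that the least strict bound $\delta_{\max}$ on the depths of all programs might be as small as $\omega^\omega$. \'Esik and Rondogiannis \cite{ER} later turned the construction of \cite{RW} into an abstract fixed point theorem. These works leave open how strong a principle of definition one accepts with the least model theorem.

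We answer this question in the sense of reverse mathematics \cite{Sim}. As usual in that subject we allow set parameters, which for a program means a database of facts. Each entry of the following table is equivalent over $\ACA$ to the statement that all programs of the given kind, with arbitrary databases, have the given kind of model.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|c|c}
 &\ normal\ &\ formula-based\ \\\hline
a least model over each prescribed well-order\ \ &$\ATR$&$\PTR$\\
a partial stable model&$\ATR$&$\Det$\\
a well-founded model&\ $\PCA$\ &$\Det$\\
a least infinite-valued model&$\PCA$&$\Det$
\end{tabular}
\end{center}
Here $\Det$ says that all $\Sigma^0_2$ (that is, $F_\sigma$) games on $\Nat$ are determined. Thus the step from normal to formula-based programs leads beyond all five standard systems of reverse mathematics. The last two rows show that the infinitely many truth values cost nothing: the three-valued well-founded semantics for first-order bodies \cite{VG}, on which the logic of non-monotone inductive definitions \cite{DT} rests, is already as strong.

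The second row is the least expected. A partial stable model involves no ordinals and need not be least among its kind. For normal programs its existence is accordingly weaker than that of the well-founded model. For formula-based programs it has the full strength, and the single rule
\begin{equation}\label{U}
Q(x)\leftarrow\exists y\,(N(x,y)\wedge\neg Q(y))\;\vee\;\forall y\,(B(x,y)\vee Q(y))
\end{equation}
suffices. This yields a characterization that mentions neither programs nor well-orders: over $\ACA$, $\Det$ holds if and only if every antitone $\Pi^1_1$ operator on sets of numbers has a point of period at most two.

L\"udecke's theorem in its original form, without databases, is equivalent over $\PCA$ to parameter-free $\Det$. In particular it cannot be proved from $\Delta^1_2$-comprehension and bar induction. His two questions are answered along the way. Choice is not needed, and $\delta_{\max}=\sigma^1_1+1$, where $\sigma^1_1$ is the least $\Sigma^1_1$-reflecting ordinal.

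The closest earlier result is Tanaka's theorem \cite{Tan} that $\Det$ is equivalent to the existence of the \emph{well-ordered sequence of stages} of every monotone $\Sigma^1_1$ operator. We use it, and our task is to produce such sequences from models that do not come with any. The equations that we use for this are those of the Stage Comparison Theorem \cite{Mos}. The idea of recovering a least fixed point from the well-founded part of an arbitrary fixed point is due to Sato \cite{Sato}, who used it in the theory of classes. For arithmetical operators, in contrast, arbitrary fixed points give only $\ATR$ \cite{Avi}. That the well-founded semantics of normal programs has complexity $\Pi^1_1$ was shown by Schlipf \cite{Sch}. Nested least and greatest fixed points have been related to Boolean combinations of $\Sigma^0_2$ games with respect to definability \cite{Bra} and proof-theoretic strength \cite{HM}.

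\section{Infinite-Valued Models in Second-Order Arithmetic}
We follow \cite{Sim} and reason in $\ACA$ unless another theory is named. Formulas of second-order arithmetic may contain set parameters unless they are called \emph{parameter-free}. Number parameters are always allowed. All inductions that we carry out in these theories are on arithmetical formulas.

\begin{definition}\upshape
Fix a finite first-order language without equality and with at least one constant. Formulas are built from atoms, $\top$ and $\bot$ by $\wedge,\vee,\neg,\forall,\exists$. The set of ground atoms is $H_B$. A \emph{program} $P$ consists of finitely many rules $A\leftarrow\phi$, where $A$ is an atom and $\phi$ a formula, together with a \emph{database} $D\subseteq H_B$. It is \emph{pure} if $D=\emptyset$, and \emph{normal} if all bodies are conjunctions of literals. The set $P_G$ consists of the closed instances of the rules and of the rules $A\leftarrow\top$ for $A\in D$. The set $\Sent$ consists of $H_B$, $\top$ and all closed instances of subformulas of bodies.
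\end{definition}
The programs of \cite{Lue} are the pure ones. The \emph{components} of a conjunction or disjunction are its two parts, and those of a quantified sentence are its instances by ground terms.

\begin{definition}\upshape
For a nonempty well-order $L$, the chain $W_L$ consists of $0$ and the values $\FF_a,\TT_a$ of \emph{degree} $a\in L$, where $\FF_a<\FF_b<0<\TT_b<\TT_a$ for $a<b$. We put $\neg\FF_a=\TT_{a+1}$ and $\neg\TT_a=\FF_{a+1}$ if $a$ has a successor in $L$, and $\neg w=0$ for all other $w$.
\end{definition}
Every subset of $W_L$ has a supremum and an infimum. A supremum of the form $\TT_a$ and an infimum of the form $\FF_a$ are attained. We call the conditions $w\geq\TT_a$ and $w>\FF_a$ the two \emph{tests of level $a$}. The following properties are immediate.
\begin{enumerate}
\item[(T1)] $w\leq w'$ iff $w'$ passes every test that $w$ passes.
\item[(T2)] The supremum of a set passes a test iff some member does. The infimum passes it iff all members do.
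\item[(T3)] $\neg w\geq\TT_a$ iff $w<\FF_a$, and $\neg w>\FF_a$ iff $w\leq\TT_a$.
\end{enumerate}

\begin{definition}\upshape
An \emph{interpretation over $L$} is a function $H_B\to W_L$. A \emph{valuation over $L$} is a function $v:\Sent\to W_L$ that maps $\top$ and $\bot$ to the greatest and least value, commutes with $\neg$, and evaluates $\wedge,\forall$ by the infimum and $\vee,\exists$ by the supremum over the components. It is a \emph{model} of $P$ if $v(A)\geq v(\phi)$ for all $A\leftarrow\phi$ in $P_G$. The program is \emph{evaluable} if every interpretation over every $L$ extends to a valuation.
\end{definition}
A valuation is determined by its restriction to $H_B$. For each concretely given set of rules, such as (\ref{U}), $\ACA$ proves evaluability for all databases, and $\ATR$ proves that all programs are evaluable. For any function $v:\Sent\to W_L$ we write
$$\begin{array}{ll}
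t_a(v)=\{\phi;\ v(\phi)\geq\TT_a\},\qquad&t_{<a}(v)=\bigcup_{b<a}t_b(v)=\{\phi;\ v(\phi)>\TT_a\},\\[2pt]
n_a(v)=\{\phi;\ v(\phi)>\FF_a\},&n_{<a}(v)=\bigcap_{b<a}n_b(v)=\{\phi;\ v(\phi)\geq\FF_a\},
\end{array}$$
and we omit $v$ if it is understood. Note that $t_a\subseteq t_b\subseteq n_b\subseteq n_a$ for $a\leq b$. In this notation the ordering of \cite{RW,Lue} reads as follows.

\begin{definition}\upshape
We write $u\sqsubset_a v$ if $a$ is the first level at which $u$ and $v$ give different test results on some ground atom, and moreover $t_a(u)\cap H_B\subseteq t_a(v)$ and $n_a(u)\cap H_B\subseteq n_a(v)$. We write $u\sqsubset v$ if $u\sqsubset_a v$ for some $a$. A model $v$ over $L$ is \emph{least} if $v\sqsubset u$ for all other models $u$ over $L$, and \emph{minimal} if $u\sqsubset v$ for no model $u$ over $L$.
\end{definition}

\begin{definition}\label{least}\upshape
A program \emph{has a least (minimal) infinite-valued model} if there are a well-order $L$ and an interpretation over $L$ which, for every well-order $K$, extends to a least (minimal) model over $L+K$.
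\end{definition}

\begin{remark}
Least models are minimal. The quantifier over $K$ takes the place of $\aleph_1$. In ZFC any two valuations over $\aleph_1$ are already valuations over a countable ordinal. Hence for a pure program the interpretation in Definition \ref{least} is the least model $M_P$ of \cite{Lue}.
\end{remark}

\section{The Reduct Operator}
\begin{definition}\label{closed}\upshape
Let $P$ be a program and $Y\subseteq\Sent$. A set $Z\subseteq\Sent$ is \emph{$Y$-closed} if it contains the following members of $\Sent$:
\begin{enumerate}
\item $\top$, and every $\neg\psi$ with $\psi\notin Y$;
\item every conjunction and universal sentence all of whose components are in $Z$;
\item every disjunction and existential sentence with a component in $Z$;
\item every $A$ such that $\phi\in Z$ for some $A\leftarrow\phi$ in $P_G$.
\end{enumerate}
We write $\phi\in S(Y)$ for the $\Pi^1_1$ statement that $\phi$ lies in every $Y$-closed set. A \emph{partial stable model} is a pair of sets $X\subseteq Y$ with $X=S(Y)$ and $Y=S(X)$. It is the \emph{well-founded model} if $X\subseteq X'$ and $Y'\subseteq Y$ for every partial stable model $(X',Y')$.
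\end{definition}
Here $X$ consists of the true sentences and $Y$ of those that are not false. If negation is applied to atoms only, these are the usual notions \cite{Prz,VG}. Otherwise a negated subformula is treated like a negated atom, in accordance with \cite{Lue}.

If $Y\subseteq Y'$, then every $Y$-closed set is $Y'$-closed, and so $S(Y')\subseteq S(Y)$. If the set $X=S(Y)$ exists, it is the least $Y$-closed set. Each of its members is then demanded by one of the four clauses, since otherwise it could be removed.

\begin{lemma}\label{ext}
Let $u,v$ be valuations over $L$ and $a\in L$.
\begin{enumerate}
\item $v$ is a model iff, for all $b$, the set $t_b(v)$ is $n_{<b}(v)$-closed and $n_b(v)$ is $t_{<b}(v)$-closed.
\item An $n_{<a}(v)$-closed set that includes $t_a(v)\cap H_B$ includes $t_a(v)$. A $t_{<a}(v)$-closed set that includes $n_a(v)\cap H_B$ includes $n_a(v)$.
\item If $u$ and $v$ give the same test results on $H_B$ at all levels $\leq a$, then they do so on $\Sent$.
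\end{enumerate}
\end{lemma}
\begin{proof}
By (T2) and (T3), a sentence outside $H_B$ belongs to $t_b$ iff it is demanded by one of the first three clauses of Definition \ref{closed} for $Y=n_{<b}$ and $Z=t_b$. The same holds for $n_b$ with $Y=t_{<b}$ and $Z=n_b$. Now 1 follows from (T1), 2 by induction on sentences, and 3 by induction on the level and, within a level, on sentences.\qed
\end{proof}

We call a function $v:\Sent\to W_L$ \emph{tight} if $t_a=S(n_{<a})$ and $n_a=S(t_{<a})$ for all $a\in L$.

\begin{lemma}\label{tight}
Every tight function is a least model over $L$. If $P$ is evaluable, then every minimal model over $L$ is tight.
\end{lemma}
\begin{proof}
Let $v$ be tight. The sets $t_a$ and $n_a$ contain exactly the sentences demanded by the closure clauses. By (T2) and (T3), the value of a sentence outside $H_B$ therefore passes the same tests as the value that its truth clause prescribes. By (T1), $v$ is a valuation, and by Lemma \ref{ext}.1 it is a model. Let $u$ be another model, and let $a$ be the first level at which $u$ and $v$ give different test results on $\Sent$. Then $t_{<a}$ and $n_{<a}$ are the same for both, so Lemma \ref{ext}.1 gives $t_a(v)\subseteq t_a(u)$ and $n_a(v)\subseteq n_a(u)$. By Lemma \ref{ext}.3 there is a difference at level $a$ on $H_B$. Hence $v\sqsubset_a u$.

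Now let $P$ be evaluable and $v$ a minimal model.

\smallskip\noindent\emph{Claim.} Let $t_{<a}\subseteq Z\subseteq t_a$ and $Z\subseteq Z'\subseteq n_a$, where $Z$ is $n_{<a}$-closed and $Z'$ is $t_{<a}$-closed. Then $Z=t_a$ and $Z'=n_a$.

\smallskip To see this, let $u$ be the valuation that agrees with $v$ on the atoms whose value has degree $<a$ and is given on the other atoms by
$$u(A)=\begin{cases}\TT_a,&\text{if }A\in Z\\ \neg\FF_a,&\text{if }A\in Z'\setminus Z\\ \FF_a,&\text{if }A\notin Z'.\end{cases}$$
By Lemma \ref{ext}.3, $u$ and $v$ give the same test results below level $a$. The atoms in $t_a(u)$ and $n_a(u)$ are those in $Z$ and $Z'$ respectively, so $t_a(u)\subseteq Z$ and $n_a(u)\subseteq Z'$ by Lemma \ref{ext}.2. Let $A\leftarrow\phi$ be in $P_G$ and let $u(\phi)$ pass a test of level $b$. We check that $u(A)$ passes it too. For $b<a$ this holds because $v$ is a model, and for $b=a$ because $Z$ and $Z'$ are closed. For $b>a$ we have $\phi\in n_a(u)\subseteq Z'$, hence $A\in Z'$ and $u(A)\geq\TT_{a+1}\geq\TT_b$. So $u$ is a model. Since $u\sqsubset_a v$ is impossible, $Z$ and $Z'$ contain the same atoms as $t_a$ and $n_a$. Lemma \ref{ext}.2 now proves the claim.

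Let $Z$ be any $n_{<a}$-closed set. If $t_a\not\subseteq Z$, take the least $b\leq a$ with $t_b\not\subseteq Z$. Since $Z$ is also $n_{<b}$-closed, the claim applies at level $b$ to $Z\cap t_b$ and $n_b$, which is a contradiction. Hence $t_a=S(n_{<a})$. Finally, let $Z'$ be $t_{<a}$-closed. It is then $n_{<a}$-closed and so includes $t_a$. The claim, applied to $t_a$ and $Z'\cap n_a$, gives $n_a\subseteq Z'$. Hence $n_a=S(t_{<a})$.\qed
\end{proof}

\begin{lemma}\label{wf}
An evaluable program with a minimal infinite-valued model has a well-founded model.
\end{lemma}
\begin{proof}
Take $K=\omega+\omega$ in Definition \ref{least}, and let $\lambda$ be the first point of $K$. The resulting model is tight by Lemma \ref{tight}. By induction, the value of a sentence with at most $k$ nested negations is $0$ or has degree at most $\lambda+k$. So no value has degree $c=\lambda+\omega$. With $X=t_c=t_{<c}$ and $Y=n_c=n_{<c}$, tightness says that $(X,Y)$ is a partial stable model. Let $(X',Y')$ be another one. If $t_{<b}\subseteq X'$ and $Y'\subseteq n_{<b}$, then $t_b\subseteq S(Y')=X'$ and $Y'=S(X')\subseteq n_b$. Induction on $b$ gives $X\subseteq X'$ and $Y'\subseteq Y$.\qed
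\end{proof}

An \emph{operator} $G$ is given by a formula $\theta(n,X)$, which we write as $n\in G(X)$. It is \emph{monotone} or \emph{antitone} if it preserves or reverses inclusions. A \emph{2-cycle} of $G$ is a pair of sets with $X=G(Y)$ and $Y=G(X)$, where $X=Y$ is allowed. We call $G$ \emph{finitary} if there is a set $R$ of pairs $(n,d)$, with $d$ a finite set, such that
$$G(X)=\{n;\ d\cap X=\emptyset\text{ for some }(n,d)\in R\}.$$
A program \emph{represents} $G$ if there is a sequence of distinct ground atoms $A_n$ such that, for all $n$ and $Y\subseteq\Sent$,
$$A_n\in S(Y)\iff n\in G(\{m;\ A_m\in Y\}).$$
Every partial stable model of such a program yields a 2-cycle $X\subseteq Y$ of $G$.

\begin{lemma}\label{rep}
Every antitone $\Pi^1_1$ operator $G$ is represented by the rule \textup{(\ref{U})} with a suitable database. If $G$ is parameter-free, it is also represented by a pure program. Every finitary operator is represented by two fixed normal rules with a suitable database.
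\end{lemma}
\begin{proof}
We use a constant and a unary function symbol, so that the ground terms are the numerals. By the normal form theorem \cite[Lemma V.1.4]{Sim},
$$n\notin G(X)\iff\exists f\,\forall k\ \rho(n,X[k],f[k]),$$
where $\rho$ has only bounded quantifiers and $X[k],f[k]$ are the initial segments of length $k$. A \emph{node} is a code of a triple $(n,s,t)$, where $s$ is a binary sequence and $t$ a sequence of numbers of the same length. If $\rho(n,s,t)$ holds, we draw an edge from $(n,s,t)$ to every node $(n,s',t')$ that extends both sequences by one entry. Let $r_n=(n,\langle\rangle,\langle\rangle)$ and $A_n=Q(r_n)$. The database contains $B(x,y)$ iff there is no edge from $x$ to $y$. It contains $N(x,y)$ iff $x=(n,s,t)$, $y=r_m$ and $s(m)=1$ for some $n,s,t,m$.

Given $Y$, call $x$ \emph{free} if $Q(y)\in Y$ whenever $N(x,y)$ is in the database. We claim that $Q(x)\notin S(Y)$ iff an infinite path of free nodes starts at $x$. Suppose that $Z$ is $Y$-closed and $Q(x)\notin Z$. Then neither disjunct of the body is in $Z$. So $x$ is free, and there is an edge to some $y$ with $Q(y)\notin Z$. Choosing the least such $y$ repeatedly gives the path. Conversely, given the path, evaluate sentences classically, reading $N$ and $B$ from the database, $Q(y)$ as ``$y$ is not on the path'', and $\neg Q(y)$ separately as ``$Q(y)\notin Y$''. The body of (\ref{U}) is false at every node of the path. So the true sentences form a $Y$-closed set that omits $Q(x)$.

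The infinite paths from $r_n$ correspond to the pairs $(X,f)$ with $\forall k\,\rho(n,X[k],f[k])$. All nodes of such a path are free iff $X\subseteq Y'$, where $Y'=\{m;\ A_m\in Y\}$. Hence $A_n\notin S(Y)$ iff $n\notin G(X)$ for some $X\subseteq Y'$. As $G$ is antitone, this means $n\notin G(Y')$.

If $G$ is parameter-free, the database is primitive recursive. We can replace it by finitely many definite rules that transcribe the recursion equations with auxiliary predicates. The argument is unchanged if these predicates, like $N$ and $B$, are read from the least Herbrand model of the definite rules.

For a finitary operator use the rules
$$Q(x)\leftarrow R(x,z)\wedge C(z),\qquad C(z)\leftarrow I(z,z',y)\wedge C(z')\wedge\neg Q(y).$$
The database consists of $R$, of $C(\emptyset)$ and of all $I(d\cup\{m\},d,m)$. Then $C(d)\in S(Y)$ iff $Q(m)\notin Y$ for all $m\in d$. So the atoms $A_n=Q(n)$ are as required.\qed
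\end{proof}

\section{Construction of the Least Model}
A \emph{strict prelinear ordering} is an asymmetric relation $\prec$ such that $x\prec z$ implies $x\prec y$ or $y\prec z$. It linearly orders the classes of mutually incomparable elements. If it is well-founded, it is a \emph{strict prewellordering}.

\begin{definition}\upshape
A \emph{stage ordering} of a monotone operator $\Gamma$ is a set $F$ with a strict prewellordering $\prec$ such that $\Gamma(F)\subseteq F$ and
$$\Gamma(\{x\in F;\ x\prec y\})=\{x\in F;\ y\not\prec x\}\qquad\text{for all }y\in F.$$
The scheme $\MI$ says that every monotone $\Sigma^1_1$ operator has a stage ordering. The scheme $\Det$ says that for every $\Sigma^0_2$ formula $\varphi(f)$ one of the players has a winning strategy in the game in which they alternately choose the values of $f:\Nat\to\Nat$, and the first player wins iff $\varphi(f)$.
\end{definition}
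The set $F$ is a fixed point of $\Gamma$. By induction along $\prec$, it is included in every $Z$ with $\Gamma(Z)\subseteq Z$. Applying $\MI$ to constant operators gives $\PCA$. We need two theorems from the literature.

\begin{theorem}[Tanaka \cite{Tan}]\label{tanaka}
$\ACA+\Det$ proves $\MI$, and $\ATR+\MI$ proves $\Det$. This holds both for the parameter-free schemes and for the schemes with parameters.
\end{theorem}

\begin{theorem}[Avigad \cite{Avi}]\label{avigad}
$\ATR$ proves that every operator given by an arithmetical formula in which $X$ occurs only positively has a fixed point.
\end{theorem}

For a set $J$ of pairs let $J_y=\{x;\ (x,y)\in J\}$. To a monotone operator $\Gamma$ we assign the antitone operator
$$\Gamma^*(J)=\{(x,y);\ y\notin\Gamma(J_x)\}.$$
The next theorem is used in both directions of our main result.

\begin{theorem}[Stage Theorem]\label{stage}
$\PCA$ proves: if $\Gamma$ is monotone and $\Gamma^*$ has a 2-cycle, then $\Gamma$ has a stage ordering.
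\end{theorem}
\begin{proof}
Let $(J,K)$ be a 2-cycle. For all $x,y$ we have
\begin{equation}\label{cmp}
x\in J_y\iff y\notin\Gamma(K_x),\qquad\qquad x\in K_y\iff y\notin\Gamma(J_x).
\end{equation}
In particular the sets $C_y=\Gamma(J_y)=\{x;\ y\notin K_x\}$ exist uniformly in $y$. Write $x\prec y$ for $x\in J_y$. Call a set $C$ \emph{regular} if
\begin{enumerate}
\item[(R1)] $J_y=K_y\subseteq C$ and $C_y\subseteq C$ for all $y\in C$, and
\item[(R2)] $\prec$ is a strict prewellordering on $C$.
\end{enumerate}
For regular $C$ and $y\in C$ it follows that
\begin{equation}\label{seg}
\Gamma(\{x\in C;\ x\prec y\})=C_y=\{x\in C;\ y\not\prec x\}.
\end{equation}
In particular $y\in\Gamma(J_y)\subseteq\Gamma(C)$, and so $C\subseteq\Gamma(C)$.

\smallskip\noindent\emph{Step 1: If $C$ is regular and $y\notin C$, then $C\subseteq J_y\cap K_y$.} For $x\in C$ the set $\Gamma(K_x)=\Gamma(J_x)$ is included in $C$ and hence omits $y$. Now apply (\ref{cmp}).

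\smallskip\noindent\emph{Step 2: Regular sets are comparable under inclusion.} If $C,C'$ are regular and $y\in C'\setminus C$, then $C\subseteq J_y\subseteq C'$ by Step 1 and (R1).

\smallskip\noindent\emph{Step 3: If $C$ is regular and $y\in\Gamma(C)\setminus C$, then $J_y=K_y=C$, and $C_y=\Gamma(C)$ is regular.} Let $x\notin C$. By Step 1 both $J_x$ and $K_x$ include $C$, so $y$ lies in $\Gamma(J_x)$ and in $\Gamma(K_x)$. By (\ref{cmp}), $x$ lies neither in $K_y$ nor in $J_y$. Together with Step 1 this gives $J_y=K_y=C$. This holds for every $y\in\Gamma(C)\setminus C$. Therefore $\Gamma(C)$ satisfies (R1), and $\prec$ orders it as $C$ followed by one new class.

\smallskip Regularity is a $\Pi^1_1$ property. By $\Pi^1_1$-comprehension, the union $F$ of those sets $C_y$ that are regular exists. It satisfies (R1), and by Step 2 the relation $\prec$ is a strict prelinear ordering on it. A descending sequence that starts in a regular set stays there by (R1). So $F$ is regular. If there were some $y\in\Gamma(F)\setminus F$, then $C_y$ would be regular and contain $y$ by Step 3, contradicting the definition of $F$. Hence $\Gamma(F)\subseteq F$, and (\ref{seg}) completes the proof.\qed
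\end{proof}

We call a monotone operator $\Phi$ \emph{mixed} if there is a primitive recursive set $M$ such that $n\in\Phi(X)$ is expressed by a $\Sigma^1_1$ formula for $n\in M$ and by a $\Pi^1_1$ formula for $n\notin M$. That monotone $\Sigma^1_1$ inductions can absorb $\Pi^1_1$ conditions is a classical idea, see \cite{HK}. We need it in the following form.

\begin{lemma}\label{mixed}
$\PCA+\MI$ proves that every mixed operator has a stage ordering. For parameter-free operators, parameter-free $\MI$ suffices.
\end{lemma}
\begin{proof}
We first show that every mixed operator $\Phi$ has a fixed point. Apply Lemma \ref{rep} to the antitone $\Pi^1_1$ operator $X\mapsto\Phi(\Nat\setminus X)\setminus M$. With $Y_X=\Sent\setminus\{A_m;\ m\in X\}$ we get
$$n\in\Phi(X)\iff A_n\in S(Y_X)\qquad\text{for }n\notin M.$$
Let $\Theta(X,Z)$ be the set of sentences demanded by the clauses of Definition \ref{closed} for $Y_X$ and $Z$. This is arithmetical and monotone in both arguments. Hence
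\begin{equation}\label{psi}
\Psi(X,Z)=\bigl((\Phi(X)\cap M)\cup\{n\notin M;\ A_n\in Z\},\ \Theta(X,Z)\bigr)
\end{equation}
is a monotone $\Sigma^1_1$ operator on pairs of sets. It is parameter-free if $\Phi$ is. Let $(X,Z)$ be the fixed point given by a stage ordering of $\Psi$. Then $Z$ is $Y_X$-closed. If $Z'$ is $Y_X$-closed, then $(X,Z\cap Z')$ is closed under $\Psi$, and so $Z\subseteq Z'$. Thus $Z=S(Y_X)$, and (\ref{psi}) gives $X=\Phi(X)$.

Now let $\Gamma$ be mixed, and denote complements by a bar. The operator $(J,K')\mapsto\bigl(\Gamma^*(\overline{K'}),\overline{\Gamma^*(J)}\bigr)$ is monotone and mixed. If $(J,K')$ is a fixed point, then $(J,\overline{K'})$ is a 2-cycle of $\Gamma^*$. Apply Theorem \ref{stage}.\qed
\end{proof}

For $X\subseteq\Sent\times\{+,-\}$ let $X^+$ and $X^-$ be its two sections, and call $X$ \emph{consistent} if they are disjoint. To a program $P$ we assign the mixed operator $\Gamma_P$ with
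$$\Gamma_P(X)^+=S(\Sent\setminus X^-),\qquad\Gamma_P(X)^-=\Sent\setminus S(X^+).$$
It preserves consistency, because $X^+\subseteq\Sent\setminus X^-$ implies $S(\Sent\setminus X^-)\subseteq S(X^+)$.

\begin{proposition}\label{build}
If there is a sequence $(X_a)_{a\in L}$ with $X_a=\Gamma_P(\bigcup_{b<a}X_b)$ for all $a$, then $P$ has a least model over $L$. If $\Gamma_P$ has a stage ordering, then $P$ has a least infinite-valued model over the well-order of its stages.
\end{proposition}
\begin{proof}
The sets $X_a$ increase, and they are consistent by induction. Put $v(\phi)=\TT_a$ if $a$ is least with $\phi\in X_a^+$, put $v(\phi)=\FF_a$ if $a$ is least with $\phi\in X_a^-$, and put $v(\phi)=0$ if there is no such $a$. Then $t_a=X_a^+$ and $n_a=\Sent\setminus X_a^-$. So $v$ is tight, and Lemma \ref{tight} applies.

Given a stage ordering $(F,\prec)$, let $L$ be the well-order of its classes, each represented by its least number. Let $X_a$ be the union of the classes up to and including $a$. For any $K$, continue this sequence along $L+K$ with the constant value $F=\Gamma_P(F)$. The resulting function $v$ takes its values in $W_L$ and does not depend on $K$.\qed
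\end{proof}

\section{Strength of the Least Model Theorem}
\begin{theorem}\label{main}
Over $\ACA$ the following are equivalent, where programs may have arbitrary databases.
\begin{enumerate}
\item $\Det$.
\item Every program has a least infinite-valued model.
\item Every program has a minimal infinite-valued model.
\item Every program has a well-founded model.
\item Every program has a partial stable model.
\item Every antitone $\Pi^1_1$ operator has a 2-cycle.
\end{enumerate}
This remains true if 2--5 are restricted to programs whose only rule is \textup{(\ref{U})}.
\end{theorem}
\begin{proof}
Assume 1. Theorem \ref{tanaka} gives $\MI$ and hence $\PCA$. Lemma \ref{mixed} and Proposition \ref{build} give 2 and therefore 3. Since all programs are now evaluable, Lemma \ref{wf} gives 4 and therefore 5.

Assume one of 2--5 for the rule (\ref{U}). Programs with this rule are evaluable in $\ACA$, so by Lemma \ref{wf} all of them have partial stable models. Lemma \ref{rep} gives 6.

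Assume 6. Constant operators are antitone, so $\PCA$ holds. If $\Gamma$ is monotone and $\Sigma^1_1$, then $\Gamma^*$ is antitone and $\Pi^1_1$, and so it has a 2-cycle. By Theorem \ref{stage}, $\Gamma$ has a stage ordering. Thus $\MI$ holds, and Theorem \ref{tanaka} gives 1.\qed
\end{proof}

\begin{theorem}\label{pure}
Over $\PCA$, each of the statements 2--5 for pure programs is equivalent to parameter-free $\Det$.
\end{theorem}
\begin{proof}
We repeat the preceding proof with the parameter-free form of Theorem \ref{tanaka}. If $P$ is pure, then $\Gamma_P$ is parameter-free, so Lemma \ref{mixed} needs only parameter-free $\MI$. Conversely, if $\Gamma$ is a parameter-free monotone $\Sigma^1_1$ operator, then $\Gamma^*$ is represented by a pure program by Lemma \ref{rep}. The comprehension used in Theorem \ref{stage} is part of the base theory.\qed
\end{proof}

For normal programs, statement 5 no longer supplies the comprehension that the Stage Theorem needs.

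\begin{theorem}\label{normal}
Over $\ACA$, and for normal programs with arbitrary databases, each of the statements 2--4 is equivalent to $\PCA$, and statement 5 is equivalent to $\ATR$.
\end{theorem}
\begin{proof}
\emph{Upper bounds.} Let $P$ be normal. Then $\phi\in S(Y)$ iff $\phi$ has a finite derivation by the closure clauses. This is an arithmetical condition in which $Y$ occurs only negatively. So $\Gamma_P^*\circ\Gamma_P^*$ is given by a positive arithmetical formula, and by Theorem \ref{avigad} the operator $\Gamma_P^*$ has a 2-cycle in $\ATR$. In $\PCA$, Theorem \ref{stage}, Proposition \ref{build} and Lemma \ref{wf} give 2--4.

In $\ATR$ we repeat the proof of Theorem \ref{stage} for $\Gamma_P$, replacing (R2) by the condition that $C$ is consistent and $\prec$ is a strict prelinear ordering on $C$. Steps 1--3 remain valid, since $\Gamma_P$ preserves consistency. Regularity is now arithmetical, so $F$ exists, and it is a consistent fixed point of $\Gamma_P$. Then $(F^+,\Sent\setminus F^-)$ is a partial stable model.

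\smallskip\noindent\emph{Statement 5 implies $\ATR$.} By \cite[Theorem V.5.1]{Sim} it suffices to prove $\Sigma^1_1$-separation. Let $T^0_n,T^1_n$ be nonempty trees such that, for each $n$, at most one of the two has a path. A position is a tuple $(n,i,s,t)$ with $s\in T^i_n$ and $t\in T^{1-i}_n$. From it one can move to $(n,1-i,t,s')$ for each child $s'$ of $s$ in $T^i_n$. Let $G(X)$ be the set of positions with a move to a position outside $X$. This operator is finitary, so by Lemma \ref{rep} it has a 2-cycle $X\subseteq Y$.

Suppose that $T^i_n$ has a path $f$. If $(n,i,f[k],t)\notin X=G(Y)$, then $(n,1-i,t,f[k+1])\in Y=G(X)$. So $(n,i,f[k+1],t')\notin X$ for some child $t'$ of $t$. Repeating this would give a path through $T^{1-i}_n$. Hence all positions $(n,i,f[k],t)$ lie in $X$. Let $p_n=(n,0,\langle\rangle,\langle\rangle)$. If $i=0$, then $p_n\in X$. If $i=1$, then all moves from $p_n$ lead into $X$, so $p_n\notin Y$ and $p_n\notin X$. Thus $\{n;\ p_n\in X\}$ is a separating set.

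\smallskip\noindent\emph{Each of 2--4 implies $\PCA$.} By Lemma \ref{wf} we may assume 4 for the two normal rules of Lemma \ref{rep}. Given a directed graph on $\Nat$, define a finitary operator by
$$(x,0)\in G(X)\iff(y,1)\notin X\text{ for some successor $y$ of $x$},\qquad(x,1)\in G(X)\iff(x,0)\notin X.$$
Let $(X,Y)$ be the 2-cycle given by the well-founded model, and let $V=\{x;\ (x,0)\in Y\}$. Every member of $V$ has a successor in $V$ and so starts an infinite path. Conversely, given an infinite path, let $V'$ be the set of vertices from which it can be reached. Then $Z=(V'\times\{0\})\cup((\Nat\setminus V')\times\{1\})$ is a fixed point of $G$. The set $Z'=S(\{Q(m);\ m\in Z\})$ exists arithmetically and satisfies $S(Z')=Z'$. So $(Z',Z')$ is a partial stable model, whence $Z\subseteq Y$ and $V'\subseteq V$. Thus $V$ is the set of vertices that start an infinite path. Applied to a sequence of trees, this gives $\Pi^1_1$-comprehension.\qed
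\end{proof}

The next theorem separates the cost of computing a model from the cost of finding enough truth values. The theory $\PTR$ says that for every well-order $L$ and every $\Pi^1_1$ formula $\theta$ there is a set $H\subseteq L\times\Nat$ such that $(a,n)\in H$ iff $\theta(n,a,H{\restriction}a)$, where $H{\restriction}a=\{(b,m)\in H;\ b<a\}$.

\begin{theorem}\label{bounded}
Over $\ACA$, the statement that every program with an arbitrary database has a least model over every nonempty well-order is equivalent to $\PTR$. For normal programs it is equivalent to $\ATR$.
\end{theorem}
\begin{proof}
The equations $t_a=S(n_{<a})$ and $n_a=S(t_{<a})$ form a $\Pi^1_1$ recursion, and an arithmetical one if $P$ is normal. A solution gives the sequence required in Proposition \ref{build}.

Conversely, let $L$ and a $\Pi^1_1$ formula $\theta$ be given. Let $X\subseteq L\times\{0,1\}\times\Nat$. Say that a set $H$ of pairs $(b,m)$ with $b<a$ \emph{fits $X$ below $a$} if $X$ contains $(b,0,m)$ for all $(b,m)\in H$, and contains $(b,1,m)$ for all other pairs with $b<a$. Define an antitone $\Pi^1_1$ operator by
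$$\begin{array}{l}
(a,0,n)\in G(X)\iff\theta(n,a,H)\text{ for all $H$ that fit $X$ below $a$},\\[2pt]
(a,1,n)\in G(X)\iff(a,0,n)\notin X.
\end{array}$$
Order $L\times\{0,1\}$ lexicographically. On the block $\{c\}\times\Nat$, the set $G(X)$ depends only on the earlier blocks of $X$. Represent $G$ by Lemma \ref{rep} and take a least model over $L\times\{0,1\}$. It is tight. Identifying $A_n$ with $n$ and ignoring all other sentences, we have $t_c=G(n_{<c})$ and $n_c=G(t_{<c})$.

If $t_c$ and $n_c$ agree on block $c$, then all later $t_{c'}$ and $n_{c'}$ agree with them there. By induction they do agree on block $c$ for every $c$, and so $Z=\bigcup_c t_c$ is a fixed point of $G$. Put $H=\{(a,n);\ (a,0,n)\in Z\}$. The only set that fits $Z$ below $a$ is $H{\restriction}a$. Hence $H$ solves the recursion.

For normal programs let $\theta(n,a,H)$ be $\Sigma^0_1$, so that it asserts the halting of a computation which queries $H$ at pairs $(b,m)$ with $b<a$. This time put $(a,0,n)$ into $G(X)$ iff there is a halting computation such that $(b,1,m)\notin X$ for each query answered positively and $(b,0,m)\notin X$ for each query answered negatively. Then $G$ is finitary, and the same argument solves the recursion. So Turing jumps can be iterated along every well-order, which gives $\ATR$ \cite[Section VIII.3]{Sim}.\qed
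\end{proof}

We now leave second-order arithmetic and return to the questions of \cite{Lue}.

\begin{corollary}
ZF proves that every pure program has a least model over $\aleph_1$.
\end{corollary}
\begin{proof}
Iterate $\Gamma_P$ along $\aleph_1$ by transfinite recursion. The proofs of the first halves of Proposition \ref{build} and Lemma \ref{tight} use neither choice nor the countability of $L$.\qed
\end{proof}

The \emph{depth} $\delta_P$ of a pure program is the least ordinal above the degrees of all nonzero values of $M_P$, and $\delta_{\max}$ is the least ordinal above all depths. For monotone $\Gamma$ let $\Gamma^\alpha=\bigcup_{\beta<\alpha}\Gamma(\Gamma^\beta)$, and let $|\Gamma|$ be the least $\alpha$ with $\Gamma^{\alpha+1}=\Gamma^\alpha$. By theorems of Richter and Aczel and of Grilliot (see \cite{RA,HK}), the supremum of $|\Gamma|$ over the parameter-free monotone $\Sigma^1_1$ operators is the least $\Sigma^1_1$-reflecting ordinal $\sigma^1_1$.

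\begin{corollary}\label{depth}
Every pure program has depth at most $\sigma^1_1$, and some pure program has depth $\sigma^1_1$. Hence $\delta_{\max}=\sigma^1_1+1$.
\end{corollary}
\begin{proof}
Let $\Phi=\Gamma_P$. By Proposition \ref{build} we have $\delta_P\leq|\Phi|$. Let $\Psi$ be as in (\ref{psi}), and write $\Psi^\alpha=(X_\alpha,Z_\alpha)$. By induction, $Z_\alpha\subseteq S(Y_{X_\alpha})$ and $X_\alpha\subseteq\Phi^\alpha$. Since $X_{|\Psi|}$ is a fixed point of $\Phi$, we get $|\Phi|\leq|\Psi|\leq\sigma^1_1$.

For the lower bound let $\theta(e,n,X)$ be a universal $\Sigma^1_1$ formula. Put $(e,n)\in\Gamma(X)$ iff $\theta(e,n,X')$ holds for some $X'\subseteq\{m;\ (e,m)\in X\}$. This monotone $\Sigma^1_1$ operator runs all parameter-free ones side by side, so $|\Gamma|=\sigma^1_1$. Let $P$ be a pure program that represents the antitone $\Pi^1_1$ operator
$$(x,0)\in G(X)\iff x\notin\Gamma(\{y;\ (y,1)\in X\}),\qquad(x,1)\in G(X)\iff(x,0)\notin X.$$
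Let $V_\alpha=\{x;\ M_P(A_{(x,0)})\leq\FF_\alpha\}$. Tightness gives $V_\alpha=\Gamma(\bigcup_{\beta+1<\alpha}V_\beta)$. Hence $V_\alpha\subseteq\Gamma^{\alpha+1}$ for all $\alpha$, and the union of all $V_\alpha$ is closed under $\Gamma$. This union is $\bigcup_{\alpha<\delta_P}V_\alpha$ and is therefore included in $\Gamma^{\delta_P}$. So $\delta_P\geq|\Gamma|=\sigma^1_1$.\qed
\end{proof}

\begin{corollary}
Even for pure programs, none of the statements 2--5 is provable from $\Delta^1_2$-comprehension and full bar induction.
\end{corollary}
\begin{proof}
Let $\iota$ be the least recursively inaccessible ordinal. Then $\iota<\sigma^1_1$ \cite{RA}. The subsets of $\Nat$ in the constructible level $L_\iota$ form a $\beta$-model of this theory, and in particular of $\PCA$ \cite[Chapter VII]{Sim}. If one of the statements held there, then by Theorems \ref{pure} and \ref{tanaka} the model would contain a stage ordering of the operator $\Gamma$ from the last proof. A $\beta$-model is correct about $\Sigma^1_1$ formulas and well-foundedness, so this ordering would really have length $\sigma^1_1$. But all well-orders in $L_\iota$ are shorter than $\iota$.\qed
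\end{proof}

\section{Summary and Future Work}
We have shown that the least model theorem for formula-based programs with databases is equivalent over $\ACA$ to $\Sigma^0_2$-determinacy, whereas its restriction to normal programs is equivalent to $\PCA$. The additional strength comes from combining negation with recursion through a universal quantifier. It is present as soon as one asks for any partial stable model of the rule (\ref{U}).

Two questions remain. Firstly, Theorem \ref{pure} uses $\PCA$ as its base theory, and we do not know whether the existence of partial stable models for pure programs implies parameter-free $\Det$ over $\ATR$. Secondly, the fixed point theorem of \cite{ER} allows a level to depend non-monotonically on the earlier ones. It would be interesting to know whether its arithmetical instances are stronger than $\Det$.

\end{document}
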